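# How long does non-Bayesian social learning take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012), agents average their own Bayesian posteriors with the beliefs of their neighbors. We determine, up to constant factors, how long they need to learn. We assume finitely many states, and priors and signal probabilities bounded away from zero. We also assume that each agent either has signals that mixtures of false states cannot imitate, or has non-negligible self-reliance and signal strength. Let $T$ be the worst-case expected time that one random walker on the network needs to collect a unit of evidence against a false state. On every finite directed network, and for every correlation among the agents' signals, the time until all agents have learned is of order $T$. The constants do not depend on the network or its size. When informative signals have fixed strength and their recipients have fixed self-reliance, $T$ is of the order of a hitting time of the informed agents. Under the same conditions, the attention that a society can safely pay to an adversarial source is of order $1/T$. For two states and arbitrary priors, we bound each agent's expected belief at each date, from both sides, by a branching random walk.

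*JEL classification:* D83, D85. *Keywords:* Social networks, Speed of learning, Hitting times, Misinformation.

## 1. Introduction

A mistaken view about a medical treatment or a farming practice can often be refuted by only a few people, and different mistakes are refuted by different people. Everyone else depends on what reaches them through conversation. It matters little to such a community that the truth will prevail eventually, if it prevails after the relevant decisions have been made.

Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi (2012), henceforth JMST, proposed a simple model of this process. Each agent applies Bayes' rule to her own signal and averages the result with her neighbors' beliefs. Suppose that the network is strongly connected, everyone has positive self-reliance, someone considers the truth possible, and each false state can be refuted by someone. JMST proved that everybody then learns. They left open how the network and the location of information determine the speed of learning. Later work on this rule has studied the exponent at which false beliefs vanish in the limit. That exponent describes a society which is already almost certain of the truth, and does not say when it becomes so.

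We answer the finite-time question. Imagine a traveler who moves through the network using the agents' weights as transition probabilities, and who sees her host's signal whenever she stays put. Let $T$ be the expected time she needs to gather one unit of evidence against a false state, for the worst state and the worst starting point. Suppose that priors are bounded away from zero and that the society satisfies the regularity condition of Section 3.4. Our main result is that **the society's learning time is of order $T$**. At dates well before $T$, some agent's expected belief in some false state is still close to its prior lower bound, or above it. At dates $t$ well after $T$, every agent's expected belief in all false states together is at most a constant times $T/t$. The constants depend only on the number of states, the regularity parameter and the bound on priors.

Thus a whole society learns about as fast as one Bayesian who wanders through it. Population size, centralities and the spectral gap affect the order of the learning time only through $T$. The correlation among agents' signals does not affect it at all. When informed agents have fixed signal strength and self-reliance, $T$ is of the order of the time a random walk takes to find them.

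The same quantity measures resistance to misinformation. JMST show by example that listening to an agent who does not listen back can prevent learning. Suppose that everyone gives weight $\varepsilon$ to a source that sends arbitrary, personalized, history-dependent messages. In a regular society with positive priors, if $\varepsilon T$ is small, all agents end up close to the truth in expectation, whatever the source does. If $\varepsilon T$ is large, repeating one falsehood makes some agent nearly certain of it.

Finally, for two states we remove all restrictions on priors. Each agent's expected belief at each date then lies between two quantities computed from a branching random walk. The two branching rates are constant multiples of the informativeness of the signals. This covers the case, emphasized by JMST, in which only one agent initially considers the truth possible.

The main difficulty is that, with three or more states, beliefs follow a nonlinear system in which evidence against one false state can strengthen another. We show that false beliefs cannot survive for a time of order $T$ without producing forecast errors along the traveler's route. Any forecast error, whichever false state causes it, raises the belief in the truth. Together these facts give a one-dimensional recursion whose coefficients do not depend on the network.

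Section 2 reviews related work and Section 3 presents the model. Section 4 contains the results on learning time and misinformation, and Section 5 treats arbitrary priors. Section 6 concludes. Proofs are in Appendix A.

## 2. Related literature

The closest papers study asymptotic rates under linear averaging. Jadbabaie et al. (2013) bound the rate in terms of centralities and relative entropies. Kayaalp et al. (2022) identify it, for a variant of the rule, with the Lyapunov exponent of a product of random matrices. Molavi et al. (2018) and Oukaci et al. (2026) obtain convergence and asymptotic rates for wider classes of rules. Scala et al. (2026) argue that such rates are a poor measure of performance. These results take the long-run limit in a fixed society. Ours hold at finite dates, uniformly over networks.

Finite-time upper bounds are known for log-linear pooling (Shahrampour et al., 2016; Nedić et al., 2017). There, log-odds follow a linear recursion, and the bounds involve population size and mixing parameters. The JMST rule has no such recursion. We are not aware of earlier matching bounds on its learning time for general networks. In the model of DeGroot (1974), which has no new signals, convergence time is governed by the spectrum of the network (Golub and Jackson, 2012). Example 1 shows that the spectrum does not determine the learning time here.

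Random walks have been used before in social learning. In Rahimian et al. (2015), each agent updates the belief of one randomly chosen neighbor, so beliefs are exactly the posteriors of a traveler. That identity fails under averaging, and our result shows that its time scale survives. Acemoglu et al. (2013) and Vial and Subramanian (2019) use absorbed random walks to study stubborn agents in models with linear dynamics. Su and Vaidya (2019) design a different rule to withstand adversaries, whereas we measure the resistance of the unmodified JMST rule.

Our proofs borrow two ideas from JMST. A weighted average of log-beliefs in the truth is a submartingale, and forecasts over more than one period expose mixtures of false states (see also Molavi and Jadbabaie, 2011). Section 5 uses a discrete form of the duality between branching processes and reaction–diffusion equations (McKean, 1975).

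## 3. The model

### 3.1. Agents and observations

There is a finite set of agents $\mathcal N=\{1,\dots,n\}$ and a finite set $\Theta$ of at least two states. The true state is $\theta^*$. At each date $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ in a finite set $S_i$. Its distribution in state $\theta$ is $\ell_i^\theta$, and we write $\ell_i^*=\ell_i^{\theta^*}$.

Signal profiles are independent and identically distributed over time. Their joint distribution across agents is arbitrary. We write $\mathbb E$ for expectation in the true state, $\mathcal F_t$ for the history of all signals up to date $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Let $\|v\|=\frac12\sum_s|v(s)|$. The *strength* of agent $i$'s signal against $\theta$ is
$$d_i(\theta)=\|\ell_i^\theta-\ell_i^*\|\in[0,1].$$
We call $i$ an *expert against* $\theta$ if $d_i(\theta)>0$. No agent needs to be an expert against every false state.

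### 3.2. Social structure

The network is a stochastic matrix $A=(a_{ij})$, where $a_{ij}$ is the weight that $i$ gives to $j$. The diagonal entry $a_{ii}$ is her *self-reliance*. We impose no symmetry, no bound on degrees and no lower bound on the weights of links.

### 3.3. Belief updates

Agent $i$ starts with a deterministic prior $\mu_{i,0}\in\Delta\Theta$. Her forecast of her next signal is $m_{i,t}=\sum_\theta\mu_{i,t}(\theta)\ell_i^\theta$. Under the JMST rule, her next belief is $\mu_{i,t+1}=\hat\mu_{i,t+1}$, where
$$\hat\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i^\theta(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta).\tag{1}$$
We measure the society's error at date $t$ by
$$\mathcal E_t=\max_{i}\ \mathbb E\,[1-\mu_{i,t}(\theta^*)].$$
The *learning time* $t(\eta)$ is the first date from which $\mathcal E_t\le\eta$ holds forever.

### 3.4. Regular societies

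Comparing societies of different sizes requires a quantitative version of JMST's assumptions.

**Definition 1.** Let $\kappa\in(0,1/2]$. A society is *$\kappa$-regular* if $\ell_i^\theta(s)\ge\kappa$ for all $i,\theta,s$, and every agent $i$ has at least one of the following properties.

- She is *separating*: $\big\|\sum_{\theta'}\mu(\theta')\ell_i^{\theta'}-\ell_i^*\big\|\ge\kappa\,\mu(\theta)\,d_i(\theta)$ for all $\mu\in\Delta\Theta$ and all $\theta$.
- She is *decisive*: $a_{ii}\ge\kappa$, and each $d_i(\theta)$ is either zero or at least $\kappa$.

For a separating agent, false states cannot cancel one another in a forecast. Her signal strength and self-reliance may be arbitrarily small. Every agent is separating when there are two states, and so is any agent with uninformative signals. A decisive agent, in contrast, may face a mixture of false states that imitates the truth exactly.

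Every society covered by JMST's learning theorem is $\kappa$-regular for some $\kappa$. **Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $|\Theta|$.** Their values may change between occurrences.

## 4. The speed of social learning

### 4.1. A traveler on the network

Let $X_0,X_1,\dots$ be a Markov chain with transition matrix $A$, independent of the signals. We write $\mathbf P_i$ and $\mathbf E_i$ for its law and expectation when $X_0=i$. The evidence against $\theta$ that this traveler collects in $t$ steps is
$$\Lambda_t^\theta=\sum_{k=0}^{t-1}\mathbf 1\{X_{k+1}=X_k\}\,d_{X_k}(\theta)^2 .$$
In a regular society, the relative entropy of $\ell_j^*$ with respect to $\ell_j^\theta$ lies between $2d_j(\theta)^2$ and $2d_j(\theta)^2/\kappa$. So, up to constants, $\Lambda^\theta_t$ is the expected log-likelihood ratio of the signals along her route.

**Definition 2.** The *search time* of the society is
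$$T=\max_{\theta\ne\theta^*}\ \max_{i}\ \mathbf E_i\big[\min\{t:\Lambda_t^\theta\ge1\}\big].$$

The search time is at least one. It is finite if the network is strongly connected, self-reliances are positive, and there is an expert against each false state.

### 4.2. The learning time

The following proposition is our main result.

**Proposition 1.** *Suppose that agents follow the JMST rule and that:*

(a) *The society is $\kappa$-regular.*

(b) *The search time $T$ is finite.*

(c) *Every prior assigns probability at least $\pi>0$ to every state.*

*Then*
$$\mathcal E_t\ge\pi\Big(1-C\sqrt{t/T}\Big)\quad\text{for all }t\ge0,\tag{2}$$
$$\mathcal E_t\le C\,T/t\quad\text{for all }t\ge C\,T\log(e/\pi).\tag{3}$$
*In particular, for every $\eta\in(0,\pi/2]$,*
$$c\,T\ \le\ t(\eta)\ \le\ C\,T\big(\log(e/\pi)+1/\eta\big).$$

The upper bound uses (c) only for the true state. No constant depends on the number of agents, the network or the correlation among signals.

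The lower bound reflects a limitation of averaging. An agent's belief is an average over chains of influence, and if most chains carry little evidence against $\theta$, the remaining chains cannot remove $\theta$ from it. The upper bound says that there is no other obstacle. A false state may flourish wherever it cannot be tested, and may benefit from the refutation of its rivals, but this costs only a constant factor.

For signals of fixed strength, the search time reduces to a classical quantity. Let $H$ be the largest expected time for the traveler to reach an expert against $\theta$, over all starting points and all $\theta\neq\theta^*$.

**Corollary 1.** *Under the assumptions of Proposition 1, suppose that every expert is decisive. Then $1+H\le T\le C(1+H)$. For fixed $\kappa$, $|\Theta|$, $\pi$ and $\eta\le\pi/2$, the learning time is therefore of order $1+H$.*

**Example 1.** Let each agent have self-reliance $1/2$ and divide the remaining weight equally among her neighbors. Suppose there is one expert against each false state, with signals of fixed strength. Standard hitting time estimates (Levin and Peres, 2017, Chapter 10) give the following orders.

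| Network | Learning time |
|---|---|
| Ring | $n^2$ |
| Two-dimensional torus | $n\log n$ |
| Three-dimensional torus | $n$ |
| Complete graph | $n$ |

Now place $n/k$ experts against each false state on the ring, where $k\ge2$ divides $n$. If they are evenly spaced, the learning time is of order $k^2$, whatever $n$ is. If they occupy consecutive positions, it is of order $n^2$. The two societies have the same spectrum, the same centralities and the same total information against each state.

The next example shows that neither the rate in (3) nor the regularity condition is an artifact of the proof.

**Example 2.** There are two agents, and all four weights equal $1/2$. Signals take values $s\in\{-1,1\}$. In the true state, agent 1 observes a fair coin and agent 2 observes its negative. In states $\theta_+$ and $\theta_-$, each agent's signal has distribution $(1\pm\gamma s)/2$, where $0<\gamma\le1/2$. Priors are uniform. Here $T=2\lceil4/\gamma^2\rceil$.

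(i) If $\Theta=\{\theta^*,\theta_+\}$, the society is $\frac14$-regular, and $\mathcal E_t\ge cT/t$ whenever $T\le t\le\gamma^{-4}$. Since $\gamma$ is arbitrary, the rate in (3) cannot be improved.

(ii) If $\Theta=\{\theta^*,\theta_+,\theta_-\}$, an equal mixture of the false states imitates the truth. For fixed $\kappa$ and small $\gamma$, the agents are neither separating nor decisive. In this case $\mathcal E_t\ge\frac23-\gamma^4t$, so learning takes time of order at least $T^2$.

### 4.3. Misinformation

Suppose now that each agent also listens to an outside source:
$$\mu_{i,t+1}=(1-\varepsilon)\,\hat\mu_{i,t+1}+\varepsilon\,\nu_{i,t},\qquad 0\le\varepsilon\le\tfrac12.\tag{4}$$
The messages $\nu_{i,t}\in\Delta\Theta$ may be any $\mathcal F_t$-measurable random variables. The source may thus know the state, the network and all past signals, and may tell each agent something different.

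**Proposition 2.** *Suppose that agents follow (4) with $\varepsilon>0$, the society is $\kappa$-regular, $T$ is finite, and every prior assigns positive probability to $\theta^*$.*

(i) *For every strategy of the source, $\limsup_{t\to\infty}\mathcal E_t\le C\sqrt{\varepsilon T}$.*

(ii) *There are a false state $\theta$ and an agent $i$ such that, if the source always reports certainty in $\theta$,*
$$\liminf_{t\to\infty}\mathbb E\,\mu_{i,t}(\theta)\ge1-C(\varepsilon T)^{-1/3}.$$

The critical level of attention is therefore of order $1/T$. This resistance comes from combining linear averaging with private evidence. In DeGroot's model, a source that repeats one message converts everyone for any $\varepsilon>0$. Under log-linear pooling, a source with any positive weight can eliminate the truth by assigning it probability zero.

## 5. Arbitrary priors

Proposition 1 concerns the slowest agent in a society where everyone takes the truth seriously. With two states, we can describe every agent under any priors. Write $d_j$ and $\Lambda_t$ for the strength and the evidence against the false state.

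Fix $\lambda>0$ and place one messenger at agent $i$. In each step, independently, a messenger at $j$ moves to $l\ne j$ with probability $a_{jl}$. With probability $a_{jj}$, she is instead replaced by a random number of messengers at $j$. This number is geometric on $\{1,2,\dots\}$ with mean $1+\lambda d_j^2$. After $t$ steps, each messenger independently *finds a believer* with probability equal to her host's prior on $\theta^*$. Let $u_{i,t}(\lambda)$ be the probability that at least one does.

**Proposition 3.** *Suppose that there are two states, agents follow the JMST rule, and $\ell_j^\theta(s)\ge\kappa$ for all $j,\theta,s$. Then, for all priors, all $i$ and $t$, and all $\delta\in(0,1)$,*
$$(1-\delta)\,u_{i,t}(\delta^2/4)\ \le\ \mathbb E\,\mu_{i,t}(\theta^*)\ \le\ u_{i,t}(2/\kappa).$$

Belief in the truth thus spreads like a population that migrates along links and reproduces where there is evidence. The two bounds differ by the factor $1-\delta$ and by a constant factor in the branching rate. If only one agent initially considers the truth possible, $u_{i,t}$ is determined by the number of messengers located at that agent at date $t$.

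With a common prior, one traveler suffices.

**Corollary 2.** *Under the assumptions of Proposition 3, suppose that all priors are uniform. Then, for all $i$, $t$ and $\delta\in(0,1)$,*
$$\tfrac12\,\mathbf E_i\,e^{-2\Lambda_t/\kappa}\ \le\ \mathbb E[1-\mu_{i,t}(\theta^*)]\ \le\ \delta+\tfrac12\,\mathbf E_i\,e^{-\delta^2\Lambda_t/9}.$$

Along any sequence of such societies, agents and dates, with $\kappa$ fixed, the agent's error therefore vanishes if and only if her traveler's evidence tends to infinity in probability.

## 6. Conclusions

In regular societies with priors bounded away from zero, one statistic of the network determines the order of the learning time and of the tolerance for misinformation. It is the time that a single random walker needs to find evidence against each false state. To change the order of the learning time, a change in links or in the placement of experts must change the order of this statistic.

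Two questions remain. Our agent-by-agent bounds cover only two states, and with more states the order in which the traveler meets different experts may matter. Also, Example 2 shows that weak signals which can be imitated by mixtures create a second, longer time scale. We do not characterize that scale.

## Appendix A. Proofs

Sections A.1–A.4 treat rule (4), which includes the JMST rule as the case $\varepsilon=0$. Write
$$x_{j,t}=\mu_{j,t}(\theta^*),\qquad e_{j,t}=\|m_{j,t}-\ell_j^*\|,\qquad \Delta_{j,t+1}(\theta)=\mu_{j,t}(\theta)\Big(\frac{\ell_j^\theta(\omega_{j,t+1})}{m_{j,t}(\omega_{j,t+1})}-1\Big).$$
Then $\hat\mu_{j,t+1}=\sum_la_{jl}\mu_{l,t}+a_{jj}\Delta_{j,t+1}$ and $\sum_\theta\Delta_{j,t+1}(\theta)=0$. If the entries of $v$ sum to zero, then $\max_s|v(s)|\le\|v\|$, and hence $\sum_s|v(s)w(s)|\le2\|v\|\|w\|$.

### A.1. Two auxiliary lemmas

**Lemma 1.** *Fix $j$ and $t$, and drop these subscripts. Let $\omega=\omega_{j,t+1}$. For every $\theta\in\Theta$:*

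(a) $\mathbb E_t\,\Delta_{j,t+1}(\theta)\le\frac2\kappa\big(e^2+d(\theta)e\big)$.

(b) $\mathbb E_t\sqrt{m(\omega)/\ell^*(\omega)}\le1-e^2/2$.

(c) $\mathbb E_t\log\big(\ell^\theta(\omega)/m(\omega)\big)\ge-2d(\theta)^2/\kappa$.

**Proof.** For (a), we have
$$\mathbb E_t\,\Delta_{j,t+1}(\theta)=\mu(\theta)\sum_s\frac{(\ell^\theta(s)-m(s))(\ell^*(s)-m(s))}{m(s)},$$
where $m(s)\ge\kappa$ and $\|\ell^\theta-m\|\le d(\theta)+e$.

For (b), let $B=\sum_s\sqrt{\ell^*(s)m(s)}$. Factoring $\ell^*-m$ as a difference of squares and applying Cauchy–Schwarz gives $4e^2\le(2-2B)(2+2B)$. So $B\le\sqrt{1-e^2}\le1-e^2/2$.

For (c), the expectation equals $D(\ell^*\|m)-D(\ell^*\|\ell^\theta)$, where $D$ is relative entropy. The first term is non-negative. The second is at most $\sum_s(\ell^*(s)-\ell^\theta(s))^2/\ell^\theta(s)\le2d(\theta)^2/\kappa$. □

The next lemma shows that a decisive agent who gives weight to a state she can test must make a forecast error now or, in expectation, one period later.

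**Lemma 2.** *If $j$ is decisive, then $d_j(\theta)^2\mu_{j,t}(\theta)^2\le C\big(e_{j,t}^2+\mathbb E_te_{j,t+1}^2\big)$ for every $\theta$.*

**Proof.** Condition on $\mathcal F_t$ and write $\mu=\mu_{j,t}$ and $m=m_{j,t}$. The forecast $m_{j,t+1}$ then depends only on $j$'s own signal. Let $m^{s'}$ be its value when that signal is $s'$. Put $a=(1-\varepsilon)a_{jj}\ge\kappa/2$ and
$$\Sigma(s',s)=\sum_\theta\mu(\theta)\big(\ell_j^\theta(s')-m(s')\big)\big(\ell_j^\theta(s)-m(s)\big).$$
By (1) and (4),
$$m^{s'}(s)=a\,\frac{\Sigma(s',s)}{m(s')}+\bar m(s),$$
where $\bar m$ does not depend on $s'$. Since $\sum_{s'}\Sigma(s',s)=0$, we have $\bar m=\sum_{s'}m(s')m^{s'}$. Therefore
$$a\,\Sigma(s,s)\le m^s(s)-\bar m(s)\le2\max_{s'}\|m^{s'}-\ell_j^*\|\le2\big(\mathbb E_te_{j,t+1}^2/\kappa\big)^{1/2}.$$
Moreover,
$$\mu(\theta)\big(\ell_j^\theta(s)-\ell_j^*(s)\big)^2\le\Sigma(s,s)+\big(m(s)-\ell_j^*(s)\big)^2\le\Sigma(s,s)+e_{j,t}.$$
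If $d_j(\theta)=0$, there is nothing to prove. Otherwise $d_j(\theta)\ge\kappa$. As $|S_j|\le1/\kappa$, some $s$ has $|\ell_j^\theta(s)-\ell_j^*(s)|\ge2\kappa^2$. Combining the last two displays at this $s$ and squaring proves the claim. □

### A.2. Stopping the traveler

Set $\rho(j)=1$ if $j$ is separating and $\rho(j)=2$ otherwise. Let $U_0,U_1,\dots$ be uniform on $[0,1]$, independent of each other and of everything else. For $\theta\ne\theta^*$, define
$$B_k^\theta=\{X_k=\dots=X_{k+\rho(X_k)},\ U_k\le d_{X_k}(\theta)^2\},\qquad\tau_\theta=\min\{k+\rho(X_k):B_k^\theta\text{ occurs}\},$$
with $\min\emptyset=\infty$. Then $\tau_\theta\ge1$ is a stopping time for $\mathcal G_k=\sigma(X_0,\dots,X_k,U_0,\dots,U_{k-1})$.

**Lemma 3.** *For all $i$ and $\theta\ne\theta^*$,*
$$\mathbf E_i\Lambda_{\tau_\theta}^\theta=\mathbf E_i\sum_{k<\tau_\theta}a_{X_kX_k}d_{X_k}(\theta)^2\le2/\kappa.\tag{5}$$
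*Moreover, there is an integer $h$ with $1\le h\le CT$ such that the event $\mathcal C=\{\tau_\theta\le h\text{ for all }\theta\ne\theta^*\}$ satisfies $\mathbf P_i(\mathcal C)\ge1/2$ for every $i$.*

**Proof.** The equality in (5) holds because $\{k<\tau_\theta\}\in\mathcal G_k$. On $\{X_k=j\}$, regularity gives
$$\mathbf P_i(B_k^\theta\mid\mathcal G_k)=a_{jj}^{\rho(j)}d_j(\theta)^2\ge\kappa\,a_{jj}d_j(\theta)^2.$$
Since $B_k^\theta$ implies $\tau_\theta\le k+2$, at most two of the events $B_k^\theta$ with $k<\tau_\theta$ occur. This proves (5).

Let $K=\lceil8|\Theta|/\kappa\rceil$ and $h=\lceil4|\Theta|KT\rceil$. By the strong Markov property, the expected time for $\Lambda^\theta$ to reach $K$ is at most $KT$. By Markov's inequality,
$$\mathbf P_i(\tau_\theta>h)\le\mathbf P_i(\Lambda_h^\theta<K)+\mathbf P_i(\Lambda^\theta_{\tau_\theta}\ge K)\le\frac{KT}h+\frac2{\kappa K}\le\frac1{2|\Theta|}.$$
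A union bound completes the proof. □

### A.3. Progress in one block of periods

Fix this $h$, an agent $i$, and deterministic initial beliefs with $x_{j,0}>0$ for all $j$. The traveler runs backward in calendar time, so that her step $k$ corresponds to date $h-k$. Define
$$p_t(j)=\mathbf P_i(X_{h-t}=j)\quad(0\le t\le h),\qquad g_t=\sum_jp_{t+1}(j)\,a_{jj}\,e_{j,t}^2\quad(0\le t<h).$$
Then $p_t=p_{t+1}A$, and $g_t\in[0,1]$ is $\mathcal F_t$-measurable. Set
$$g_h=0,\qquad G=\sum_{t<h}g_t,\qquad b=\mathbb E\min\{G,1\}.$$
The number $b$ measures forecast errors along the traveler's route. We first show that false beliefs make it large.

**Lemma 4.** $\ \mathbf E_i\big[(1-x_{X_h,0})\mathbf 1_{\mathcal C}\big]\le C\sqrt b+\varepsilon h$.

**Proof.** In this proof, sums over $\theta$ run over false states. Define
$$r_t^\theta(j)=\mathbf P_i(X_{h-t}=j,\ \tau_\theta>h-t),\qquad f_t^\theta(j)=\mathbf P_i(X_{h-t}=j,\ \tau_\theta=h-t).$$
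The Markov property gives $r_{t+1}^\theta A=r_t^\theta+f_t^\theta$ for $t<h$. Consider
$$Y_t=\sum_\theta\sum_j\big(p_t(j)-r_t^\theta(j)\big)\mu_{j,t}(\theta)\in[0,1].$$
We have $Y_h=0$, and $Y_0$ is at least the left-hand side of the lemma.

Replacing $\hat\mu_{t+1}$ by $\mu_{t+1}$ lowers the sum defining $Y_{t+1}$ by at most $\varepsilon$. Using $\sum_\theta\Delta_{j,t+1}(\theta)=-\Delta_{j,t+1}(\theta^*)$, we obtain
$$Y_t-Y_{t+1}\le\varepsilon+\sum_{\theta,j}f_t^\theta(j)\mu_{j,t}(\theta)+\sum_ja_{jj}\Big(p_{t+1}(j)\Delta_{j,t+1}(\theta^*)+\sum_\theta r_{t+1}^\theta(j)\Delta_{j,t+1}(\theta)\Big).$$
By Lemma 1(a) and $r^\theta_{t+1}\le p_{t+1}$,
$$Y_t-\mathbb E_tY_{t+1}\le\varepsilon+\frac{2|\Theta|}\kappa g_t+\frac2\kappa\sum_{\theta,j}r_{t+1}^\theta(j)a_{jj}d_j(\theta)e_{j,t}+\sum_{\theta,j}f_t^\theta(j)\mu_{j,t}(\theta).\tag{6}$$

Let $\sigma$ be the first $t<h$ with $g_0+\dots+g_t>1$, and let $\sigma=h$ if there is none. This is an $(\mathcal F_t)$-stopping time, and
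$$\mathbb EY_\sigma\le\mathbb P(\sigma<h)\le b,\qquad\mathbb E\sum_{t<\sigma}g_t\le b,\qquad\mathbb E\sum_{t\le\sigma}g_t\le2b.\tag{7}$$
We sum (6) over $t<\sigma$ and take expectations. The left side becomes $Y_0-\mathbb EY_\sigma$. The first two terms on the right contribute at most $\varepsilon h+Cb$.

For the third term, Cauchy–Schwarz, (5) and (7) give, for each $\theta$,
$$\mathbb E\sum_{t<\sigma}\sum_jr_{t+1}^\theta(j)a_{jj}d_j(\theta)e_{j,t}\le\Big(\sum_{t<h}\sum_jr_{t+1}^\theta(j)a_{jj}d_j(\theta)^2\Big)^{1/2}\Big(\mathbb E\sum_{t<\sigma}g_t\Big)^{1/2}\le\sqrt{2b/\kappa}.$$

For the fourth term, note that if $\tau_\theta=k$ and $X_k=j$, then $B^\theta_{k-\rho(j)}$ occurs and $X_{k-\rho(j)}=j$. So $f_t^\theta(j)=0$ if $t+\rho(j)>h$, and otherwise
$$f_t^\theta(j)\le p_{t+\rho(j)}(j)\,a_{jj}^{\rho(j)}\,d_j(\theta)^2.$$
When $\rho(j)=1$, we use the separating property. When $\rho(j)=2$, we use Lemma 2 together with $p_{t+2}(j)a_{jj}\le p_{t+1}(j)$. Summing over $j$ gives
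$$\sum_jf_t^\theta(j)\mu_{j,t}(\theta)^2\le C\,(g_t+\mathbb E_tg_{t+1}).$$
Now $\sum_{t,j}f_t^\theta(j)\le1$ and $\{t<\sigma\}\in\mathcal F_t$. By Cauchy–Schwarz and (7),
$$\mathbb E\sum_{t<\sigma}\sum_jf_t^\theta(j)\mu_{j,t}(\theta)\le\Big(C\,\mathbb E\sum_{t<\sigma}(g_t+g_{t+1})\Big)^{1/2}\le C\sqrt b.$$
Since $b\le1$, these bounds add up to $Y_0\le C\sqrt b+\varepsilon h$. □

We next show that forecast errors help the truth. Let $V_{j,t}=x_{j,t}^{-1/2}\ge1$.

**Lemma 5.** $\ \mathbb EV_{i,h}\le e^{\varepsilon h}\,(1-b/12)\prod_jV_{j,0}^{\,p_0(j)}$.

**Proof.** Let $\Phi_t=\prod_jV_{j,t}^{\,p_t(j)}$, so that $\Phi_h=V_{i,h}$. Let
$$\xi_{j,t+1}=\sqrt{\frac{m_{j,t}(\omega_{j,t+1})}{\ell_j^*(\omega_{j,t+1})}},\qquad R_{t+1}=1+\sum_jp_{t+1}(j)a_{jj}(\xi_{j,t+1}-1).$$
The arithmetic–geometric mean inequality applied to (1), together with $(1-\varepsilon)^{-1/2}\le e^\varepsilon$, gives
$$V_{j,t+1}\le e^\varepsilon\,\xi_{j,t+1}^{a_{jj}}\prod_lV_{l,t}^{a_{jl}}.$$
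The weights $p_{t+1}(j)a_{jj}$ sum to at most one, so a second application gives $\Phi_{t+1}\le e^\varepsilon\Phi_tR_{t+1}$. It remains to show that $M=R_1\cdots R_h$ satisfies $\mathbb EM\le1-b/12$.

By Lemma 1(b), $\mathbb E_tR_{t+1}\le1-g_t/2\le e^{-g_t/2}$. Hence $\mathbb E[Me^{G/2}]\le1$, which implies
$$\mathbb E[MG]\le2(1-\mathbb EM).$$
Since $\mathbb E_t\xi_{j,t+1}^2=1$, Jensen's inequality gives $\mathbb E_tR_{t+1}^2\le1$. Hence $\mathbb EM^2\le1$, which implies
$$\mathbb E(1-M)^2\le2(1-\mathbb EM).$$
Distinguishing the cases $M\ge1/2$ and $M<1/2$ shows that $\min\{G,1\}\le2MG+4(1-M)^2$. Taking expectations gives $b\le12(1-\mathbb EM)$. □

The two lemmas yield a closed recursion for $N_t=\max_j\mathbb EV_{j,t}$.

**Lemma 6.** *Suppose that $x_{j,0}>0$ for all $j$. Then $\mathcal E_t\le2(N_t-1)$ and $N_{t+1}\le e^\varepsilon N_t$. Moreover, there is $c_0\in(0,1)$, depending only on $\kappa$ and $|\Theta|$, such that if $\varepsilon h\le1$,*
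$$N_{t+h}\le N_t\Big(1-c_0\,(1-1/N_t)^2+5\varepsilon h\Big)\qquad\text{for all }t.\tag{8}$$

**Proof.** The first claim follows from $1-x\le2(x^{-1/2}-1)$. The second follows from the convexity of $x^{-1/2}$ and Lemma 1(b).

For (8), fix $i$. Let $p'$ be the law of $X_h$ conditional on $\mathcal C$. As $\mathbf P_i(\mathcal C)\ge1/2$, we can write $p_0=(p'+p'')/2$ for a probability vector $p''$. Neither $p'$ nor $p''$ depends on beliefs.

Let $v',v''$ be the arithmetic means of $(V_{j,t})_j$ under $p',p''$, and let $w',w''$ be the corresponding geometric means. Put $y=\sum_jp'(j)(1-x_{j,t})$.

Condition on $\mathcal F_t$ and apply Lemmas 4 and 5 with date $t$ as the initial date. Lemma 4 gives $y/2\le C\sqrt b+\varepsilon h$. Squaring shows that $b/12\ge c_1y^2-\varepsilon h$ for a constant $c_1\in(0,1/8]$. For $\alpha,z\in[0,1]$ we have $e^\alpha(z+\alpha)\le z+5\alpha$. Lemma 5 therefore gives
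$$\mathbb E_tV_{i,t+h}\le\sqrt{w'w''}\,\big(1-c_1y^2+5\varepsilon h\big)\le\tfrac12w'(1-c_1y^2)+\tfrac12v''+\tfrac52\varepsilon h\,(v'+v'').\tag{9}$$

Let $\delta=1-1/v'$ and $c_2=c_1/16$. We claim that
$$w'(1-c_1y^2)\le v'(1-c_2\delta^2).\tag{10}$$
If $y\ge\delta/4$, this follows from $w'\le v'$. Suppose instead that $y<\delta/4$. Since $1-1/V_{j,t}\le1-x_{j,t}$, the agents with $1-1/V_{j,t}<\delta/2$ have $p'$-mass at least $1/2$. For these agents,
$$z_j:=\frac{V_{j,t}}{v'}\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2.$$
We have $\log z\le z-1$ for all $z>0$, and $\log z\le z-1-(1-z)^2/2$ for $0<z\le1$. Since $\sum_jp'(j)z_j=1$, it follows that $\log(w'/v')\le-\delta^2/16$. So $w'\le v'(1-\delta^2/32)$, and (10) holds in this case too.

The right side of (10) is $\psi(v')$, where $\psi(v)=v-c_2(v-1)^2/v$ is increasing and concave on $[1,\infty)$. Also $\mathbb Ev'\le N_t$ and $\mathbb Ev''\le N_t$. Taking expectations in (9) gives
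$$\mathbb EV_{i,t+h}\le\tfrac12\psi(N_t)+\tfrac12N_t+5\varepsilon hN_t.$$
As $i$ was arbitrary, this is (8) with $c_0=c_2/2$. □

### A.4. Persistence of a false state

Let $\theta$ attain the maximum in Definition 2. For $0\le k\le t$, define
$$W_{t,k}=\prod_{0\le q<k:\ X_{q+1}=X_q}\frac{\ell^\theta_{X_q}(\omega_{X_q,t-q})}{m_{X_q,t-q-1}(\omega_{X_q,t-q})}.$$
Iterating (4) gives
$$\mu_{i,t}(\theta)=(1-\varepsilon)^t\,\mathbf E_i\big[W_{t,t}\,\mu_{X_t,0}(\theta)\big]+\sum_{k<t}\varepsilon(1-\varepsilon)^k\,\mathbf E_i\big[W_{t,k}\,\nu_{X_k,t-k-1}(\theta)\big].\tag{11}$$

**Lemma 7.** *For every integer $L\ge1$, there is an agent $i$ such that $\mathbb E\,\mathbf E_iW_{t,k}\ge1-C\sqrt{L/T}$ for all $k\le L$ and all $t\ge k$.*

**Proof.** We may assume $L\le T$. Let $K=\lceil\sqrt{T/L}\,\rceil$. Choose $i$ to minimize $\mathbf P_i(\Lambda_L^\theta\ge1/K)$, and call the minimum $\beta$.

In each successive block of $L$ steps, the traveler gains at least $1/K$ with conditional probability at least $\beta$. After $K$ such gains she has one unit of evidence. So $\beta T\le KL$, and hence $\beta\le2\sqrt{L/T}$.

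Now fix a route with $\Lambda_L^\theta<1/K$. By Lemma 1(c),
$$\mathbb EW_{t,k}\ge1+\mathbb E\log W_{t,k}\ge1-\frac2{\kappa K}.$$
Such routes have probability $1-\beta$, and $W_{t,k}\ge0$ on all others. The claim follows with $C=2+2/\kappa$. □

### A.5. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Here $\varepsilon=0$. Inequality (2) is immediate for $t=0$. For $t\ge1$, it follows from (11) and Lemma 7 with $L=t$.

For (3), the sequence $N_t$ is non-increasing and $N_0\le\pi^{-1/2}$. While $N_t\ge2$, each block of $h$ periods multiplies it by at most $1-c_0/4$. So $N_{k_0h}\le2$ for $k_0=\lceil(2/c_0)\log(1/\pi)\rceil$.

Let $\zeta_k=N_{(k_0+k)h}-1$. By (8), $\zeta_{k+1}\le\zeta_k-c_0\zeta_k^2/2$. As long as the terms are positive, this gives $1/\zeta_{k+1}\ge1/\zeta_k+c_0/2$. Hence $\zeta_k\le2/(c_0k)$ for $k\ge1$.

If $t\ge2(k_0+1)h$, then $k=\lfloor t/h\rfloor-k_0\ge t/(2h)$, and so
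$$\mathcal E_t\le2\zeta_k\le\frac{8h}{c_0t}.$$
Since $h\le CT$, this proves (3). The bounds on $t(\eta)$ follow from (2) and (3). □

**Proof of Corollary 1.** The traveler collects no evidence against $\theta$ until one step after reaching an expert against it, so $T\ge1+H$. On each visit to such an expert, she stays with probability at least $\kappa$, and then gains at least $\kappa^2$. From any position, the expected wait for such a gain is thus at most $(1+H)/\kappa$. Hence $T\le\lceil\kappa^{-2}\rceil(1+H)/\kappa$. □

### A.6. Proof of Proposition 2

(i) If $\varepsilon h>c_0/40$, the bound is trivial for large $C$. Otherwise, let $\delta=\sqrt{10\varepsilon h/c_0}\le1/2$. If $N_t\ge1/(1-\delta)$, then (8) gives $N_{t+h}\le(1-5\varepsilon h)N_t$. If $N_t<1/(1-\delta)$, it gives
$$N_{t+h}\le\bar N:=\frac{1+5\varepsilon h}{1-\delta}.$$
So $N_{kh}\le\bar N$ for all large $k$. By Lemma 6,
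$$\limsup_t\mathcal E_t\le2\big(e^{\varepsilon h}\bar N-1\big)\le C\sqrt{\varepsilon T}.$$

(ii) We may assume $\varepsilon T\ge1$. Let $L=\lceil(\varepsilon T)^{1/3}/\varepsilon\rceil$, so that $L/T\le2(\varepsilon T)^{-2/3}$. Take $\theta$ and $i$ as in Section A.4. For $t\ge L$, keep only the terms with $k<L$ in the sum in (11). Lemma 7 gives
$$\mathbb E\mu_{i,t}(\theta)\ge1-(1-\varepsilon)^L-C\sqrt{L/T}\ge1-C(\varepsilon T)^{-1/3}.\qquad\square$$

### A.7. Proofs of Proposition 3 and Corollary 2

**Proof of Proposition 3.** For $\alpha\ge0$, let $F_\alpha(u)=(1+\alpha)u/(1+\alpha u)$. This function is increasing and concave on $[0,1]$. If $J$ is geometric with mean $1+\alpha$, the expectation of $1-(1-u)^J$ is $F_\alpha(u)$. Conditioning on the first step therefore gives
$$u_{i,t+1}=a_{ii}F_{\lambda d_i^2}(u_{i,t})+\sum_{j\ne i}a_{ij}u_{j,t},\qquad u_{i,0}=x_{i,0}.\tag{12}$$
Let $\theta$ be the false state, and let $\tilde x_{i,t}$ be agent $i$'s Bayesian posterior on $\theta^*$ after seeing $\omega_{i,t+1}$.

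*Upper bound.* We have $\tilde x_{i,t}=x_{i,t}Q/(1-x_{i,t}+x_{i,t}Q)$, where $Q=\ell_i^*(\omega_{i,t+1})/\ell_i^\theta(\omega_{i,t+1})$. This expression is increasing and concave in $Q$, and $\mathbb EQ\le1+2d_i^2/\kappa$. Two applications of Jensen's inequality give $\mathbb E\tilde x_{i,t}\le F_{2d_i^2/\kappa}(\mathbb Ex_{i,t})$. Induction using (12) proves the bound.

*Lower bound.* For a positive random variable $Z$, let $\langle Z\rangle=(\mathbb EZ^{-1/2})^{-2}$, and set $\langle0\rangle=0$. Each $x_{i,t}$ takes finitely many values and is either identically zero or always positive. We use Jensen's inequality $\langle Z\rangle\le\mathbb EZ$, and Minkowski's inequality for the exponent $-1/2$, which states that $\langle Z+Z'\rangle\ge\langle Z\rangle+\langle Z'\rangle$ (Hardy et al., 1952, Chapter 2).

Let $z_{i,t}=\langle x_{i,t}\rangle$, and suppose first that it is positive. With two states, $e_{i,t}=(1-x_{i,t})d_i\ge(1-1/V_{i,t})d_i$. So Lemma 1(b) gives
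$$\mathbb E_t\tilde x_{i,t}^{-1/2}\le V_{i,t}-\frac{d_i^2}2\,\frac{(V_{i,t}-1)^2}{V_{i,t}}.$$
The right side is concave in $V_{i,t}$. Taking expectations,
$$\langle\tilde x_{i,t}\rangle\ge z_{i,t}\Big(1-\tfrac12d_i^2\big(1-\sqrt{z_{i,t}}\big)^2\Big)^{-2}\ge z_{i,t}\Big(1+\tfrac14d_i^2(1-z_{i,t})^2\Big).\tag{13}$$
This also holds when $z_{i,t}=0$.

Take $\lambda=\delta^2/4$, and assume inductively that $z_{j,t}\ge(1-\delta)u_{j,t}$ for all $j$. If $z_{i,t}\ge1-\delta$, then (13) is at least $1-\delta$. Otherwise it is at least $(1-\delta)u_{i,t}(1+\lambda d_i^2)$. In both cases, $\langle\tilde x_{i,t}\rangle\ge(1-\delta)F_{\lambda d_i^2}(u_{i,t})$. By Minkowski's inequality and (12),
$$z_{i,t+1}\ge a_{ii}\langle\tilde x_{i,t}\rangle+\sum_{j\ne i}a_{ij}z_{j,t}\ge(1-\delta)u_{i,t+1}.$$
Since $\mathbb Ex_{i,t}\ge z_{i,t}$, the proof is complete. □

**Proof of Corollary 2.** With uniform priors, $1-u_{i,t}(\lambda)$ is the expectation of $2^{-J_t}$, where $J_t$ is the number of messengers. Following the first offspring at every branching gives a copy of the traveler. Below, products run over the steps $k<t$ at which she stays put.

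The event $J_t=1$ has probability $\mathbf E_i\prod(1+\lambda d_{X_k}^2)^{-1}$. On the other hand, $J_t-1$ is at least the number of additional offspring born along her route. Hence
$$\tfrac12\,\mathbf E_ie^{-\lambda\Lambda_t}\le1-u_{i,t}(\lambda)\le\tfrac12\,\mathbf E_i\prod\big(1+\lambda d_{X_k}^2/2\big)^{-1}.$$
Now apply Proposition 3, using $\log(1+v)\ge8v/9$ for $0\le v\le1/8$. □

### A.8. Calculations for Example 2

Let $s$ be agent 1's next signal. Primes denote next-period values.

(i) Let $y_j$ be agent $j$'s belief in $\theta_+$, and let $Z=y_1+y_2$. Then $y_j'=(Z+\Delta_j)/2$, where
$$\Delta_1=\frac{\gamma s\,y_1(1-y_1)}{1+\gamma sy_1},\qquad\Delta_2=-\frac{\gamma s\,y_2(1-y_2)}{1-\gamma sy_2}.$$
Since $|\Delta_j|\le\gamma y_j$, we have $|y_1'-y_2'|\le\gamma Z/2$ and $Z'\ge3Z/4$. So $|y_1-y_2|\le\gamma Z$ at every date. Also,
$$Z'-Z=\tfrac12\gamma s\,\big[y_1(1-y_1)-y_2(1-y_2)\big]-R,\qquad0\le R\le\gamma^2Z^2/2.$$
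Thus $\xi=Z'/Z-1$ satisfies $|\xi|\le3\gamma^2/2$ and $\mathbb E_t\xi\ge-\gamma^2Z/2$. Using $1/(1+\xi)\le1-\xi+2\xi^2$, we get
$$\mathbb E_t[1/Z']\le(1+5\gamma^4)/Z+\gamma^2/2.$$
As $Z_0=1$, it follows that $\mathbb E[1/Z_t]\le e^5(1+\gamma^2t/2)$ for $t\le\gamma^{-4}$. By Jensen's inequality, $\mathcal E_t\ge\mathbb EZ_t/2\ge e^{-5}/(2+\gamma^2t)$. This is at least $cT/t$ when $t\ge T$.

(ii) By symmetry, $\mu_{2,t}(\theta_\pm)=\mu_{1,t}(\theta_\mp)$, and the agents have a common belief $x$ in $\theta^*$. Let $\beta=\mu_{1,t}(\theta_+)-\mu_{1,t}(\theta_-)$. Then
$$\beta'=\frac{\gamma s\,(1-x-\beta^2)}{2(1+\gamma s\beta)},\qquad x'=\frac x2\Big(1+\frac1{1+\gamma s\beta}\Big).$$
Hence $|\beta|\le\gamma$ at every date, and
$$\mathbb E_tx'-x=\frac x2\cdot\frac{\gamma^2\beta^2}{1-\gamma^2\beta^2}\le\gamma^4.$$
Since $x$ starts at $1/3$, we get $\mathcal E_t\ge\frac23-\gamma^4t$. □

## References

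Acemoglu, D., Como, G., Fagnani, F., Ozdaglar, A., 2013. Opinion fluctuations and disagreement in social networks. Mathematics of Operations Research 38, 1–27.

DeGroot, M.H., 1974. Reaching a consensus. Journal of the American Statistical Association 69, 118–121.

Golub, B., Jackson, M.O., 2012. How homophily affects the speed of learning and best-response dynamics. Quarterly Journal of Economics 127, 1287–1338.

Hardy, G.H., Littlewood, J.E., Pólya, G., 1952. Inequalities, second edition. Cambridge University Press.

Jadbabaie, A., Molavi, P., Sandroni, A., Tahbaz-Salehi, A., 2012. Non-Bayesian social learning. Games and Economic Behavior 76, 210–225.

Jadbabaie, A., Molavi, P., Tahbaz-Salehi, A., 2013. Information heterogeneity and the speed of learning in social networks. Working paper, Columbia Business School.

Kayaalp, M., İnan, Y., Telatar, E., Sayed, A.H., 2022. On the arithmetic and geometric fusion of beliefs for distributed inference. arXiv:2204.13741.

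Levin, D.A., Peres, Y., 2017. Markov Chains and Mixing Times, second edition. American Mathematical Society.

McKean, H.P., 1975. Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. Communications on Pure and Applied Mathematics 28, 323–331.

Molavi, P., Jadbabaie, A., 2011. On non-Bayesian social learning. arXiv:1103.4395.

Molavi, P., Tahbaz-Salehi, A., Jadbabaie, A., 2018. A theory of non-Bayesian social learning. Econometrica 86, 445–490.

Nedić, A., Olshevsky, A., Uribe, C.A., 2017. Fast convergence rates for distributed non-Bayesian learning. IEEE Transactions on Automatic Control 62, 5538–5553.

Oukaci, S., Rodríguez Farrés, P., Cerquides, J., 2026. Non-Bayesian social learning with heterogeneous and time-varying aggregation rules. arXiv:2610.13611.

Rahimian, M.A., Shahrampour, S., Jadbabaie, A., 2015. Learning without recall by random walks on directed graphs. IEEE Conference on Decision and Control.

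Scala, F., Carpentiero, M., Matta, V., Sayed, A.H., 2026. Performance evaluation of social learning. arXiv:2606.09176.

Shahrampour, S., Rakhlin, A., Jadbabaie, A., 2016. Distributed detection: finite-time analysis and impact of network topology. IEEE Transactions on Automatic Control 61, 3256–3268.

Su, L., Vaidya, N.H., 2019. Defending non-Bayesian learning against adversarial attacks. Distributed Computing 32, 277–289.

Vial, D., Subramanian, V., 2019. Local non-Bayesian social learning with stubborn agents. arXiv:1904.12767.
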